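\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Mod}{\mathcal{M}}
\newcommand{\lo}{\underline{\tau}}
\newcommand{\up}{\overline{\tau}}
\newcommand{\independent}{\perp\mkern-9.5mu\perp}
\allowdisplaybreaks

\title{\bf Sharp Treatment Effect Bounds under Measurement Error\\ without Bridge Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Personalized treatment rules are built from conditional average treatment effects (CATEs), which are not identified when a confounder is recorded with error. For a categorical measurement with an unknown error mechanism, Liu and Ghassami (2026) bound the CATE given the covariates. They assume that the mechanism is left-invertible and that two non-negative bridge functions exist. We remove both bridge assumptions, weaken invertibility, and allow an arbitrary latent confounder. In this larger model we obtain sharp bounds on the same CATE, and jointly sharp bounds on the finer CATEs that also condition on the measurement. The bounds are the convex and concave envelopes of a weighted difference in means over a cone determined by the observed distribution. They involve no sensitivity parameter, and under a rank condition they are finite even for unbounded outcomes. For discrete data, linear programming computes them to accuracy $\epsilon$ in time polynomial in the input size and $1/\epsilon$. We give conditions under which they remain sharp when full left-invertibility is imposed, and we show that sharp bounds for a prescribed number of latent levels are NP-hard to approximate. The method also yields the exact worst-case gain of any treatment policy over a baseline.
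\end{abstract}

\section{Introduction}\label{sec:intro}

A decision maker who tailors treatment to individual characteristics needs the sign of the conditional average treatment effect (CATE). In observational data, the characteristic that drives both treatment and outcome is often available only through an imperfect record, such as a diagnostic category in place of the true state of a disease. Adjusting for the record leaves some confounding. Correcting for the error requires the measurement mechanism, which is seldom known. One must then work with bounds.

\citet[Theorem 1]{liu2026} give such bounds for a latent confounder $U$ with a single non-differential categorical measurement $W$. Their theorem has three limitations. First, it assumes that an outcome bridge function and a treatment bridge function exist and are non-negative. This fails whenever the covariate-adjusted contrast is biased and the measurement is noisy enough (Proposition~\ref{prop:collapse}). Second, it covers only the CATE given the covariates $X$. For the CATE given $(X,W)$, which supports better policies, those authors turn to a one-parameter error model and a prior. Third, the bounds are not sharp.

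In this paper we address all three limitations. Our starting point is that an invertible mechanism makes the distribution of treatment and outcome in each latent class a linear combination of observed distributions. The coefficients are the same in every covariate stratum, and they must produce non-negative probabilities in every stratum. This confines them to an identified convex cone. A latent model then amounts to a way of splitting each level of $W$ into elements of the cone, and the extreme splits give the sharp bounds.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:bounds} contains the main result, Theorem~\ref{thm:main}, and estimates of the width of the bounds. Theorem~\ref{thm:main} uses a weak form of invertibility, and Section~\ref{sec:inv} gives conditions under which nothing is gained from the strong form. Section~\ref{sec:comp} treats computation and Section~\ref{sec:policy} treats policy design. Section~\ref{sec:example} compares the old and new bounds in an example, and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{app:proofs}.

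\subsection{Related Work}

Causal effects are point identified from one proxy with a known invertible mechanism \citep{kuroki2014}, or from two proxies under rank conditions \citep{miao2018}. For one proxy with an unknown mechanism, the closest results are those of \citet{ghassami2023}, who introduced the bounds based on non-negative bridge functions, and \citet{liu2026}, who combined them to bound the CATE. \citet{zhang2022} avoids bridge functions by assuming known entrywise bounds on the mechanism, and solves a non-convex program by branch and bound. \citet{duarte2024} reduce general discrete bounding problems to polynomial programs. \citet{jun2026} obtain sharp sets without a proxy from parametric mixture assumptions on the outcome. For a binary confounder, \citet{ogburn2012} and \citet{pena2020} show under monotonicity conditions that the proxy-adjusted effect lies between the crude and true effects. This corresponds to one endpoint in our Proposition~\ref{prop:binary}.

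We borrow two ideas. The first is that non-negativity of latent probabilities restricts an unknown mechanism. \citet{henry2014} use it to describe the identified set of a finite mixture whose weights vary with an observed variable, and \citet{bollinger1996} gives related bounds for a misclassified binary regressor. The second is that the best way to split a vector is described by a concave envelope, which is the concavification principle of \citet{aumann1995} and \citet{kamenica2011}. Our contribution is to show that the search over latent spaces and mechanisms separates into one such envelope problem for each level of $W$, and to determine when the result is sharp and computable. Our hardness result is a reduction from \citet{vavasis2009}.

\section{Problem Description}\label{sec:problem}

We observe covariates $X\in\mathcal X$, a treatment $A\in\{0,1\}$, a real outcome $Y\in\mathcal Y$, and a measurement $W\in\{1,\dots,k\}$ with $k\ge2$. The confounder $U$ is latent and takes values in a standard Borel space $\mathcal U$. The potential outcomes are $Y^{(0)}$ and $Y^{(1)}$, and we write $Z=(A,Y)$.

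We fix a version $P_x$ of the law of $(W,Z)$ given $X=x$ and call $P=(P_x)_{x\in\mathcal X}$ the observed law. A \emph{model for $P$} specifies, measurably in $x$, a law of $(U,W,A,Y^{(0)},Y^{(1)},Y)$ given $X=x$ that induces $P_x$. All assumptions are imposed at every $x\in\mathcal X$. Throughout, $p(a,w\mid x)>0$ for all $(a,w,x)$, and all outcomes are integrable given $X=x$.

\subsection{Estimands and Assumptions}

The $X$-CATE and the $(X,W)$-CATE are
\[
\tau(x)=\E[Y^{(1)}-Y^{(0)}\mid X=x],\qquad \tau(x,w)=\E[Y^{(1)}-Y^{(0)}\mid X=x,W=w].
\]
Put $m_a(x)=\E[Y\mid A=a,X=x]$ and $m_{a,w}(x)=\E[Y\mid A=a,X=x,W=w]$. The corresponding observed contrasts are $\tau_{\rm crude}(x)=m_1(x)-m_0(x)$ and $\tau_{\rm naive}(x,w)=m_{1,w}(x)-m_{0,w}(x)$.

\begin{definition}
A model is \emph{full-data non-differential} if there is a kernel $M(w\mid u)$, not depending on $x$, such that $p(W=w\mid U,A,Y^{(a)},X=x)=M(w\mid U)$ for both $a$. It is \emph{observed-data non-differential} if this holds with $Y$ in place of $Y^{(a)}$. We call $M$ the measurement mechanism.
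\end{definition}

The following six assumptions are numbered as in \citet{liu2026}.

\begin{assumption}[Latent unconfoundedness]\label{a:unc}
$Y^{(a)}\independent A\mid U,X$ for both $a$.
\end{assumption}
\begin{assumption}[Consistency]\label{a:con}
$Y=Y^{(A)}$.
\end{assumption}
\begin{assumption}[Positivity]\label{a:pos}
$0<p(A=1\mid U,X)<1$ almost surely.
\end{assumption}
\begin{assumption}\label{a:inv}
$U$ has $k_u\le k$ levels, and the $k\times k_u$ matrix $M$ has full column rank.
\end{assumption}
\begin{assumption}\label{a:inv2}
For all $a$ and $x$, the matrix with entries $p(u\mid w,a,x)$ has full column rank.
\end{assumption}
\begin{assumption}[Bridge functions]\label{a:bridge}
There are functions $h\ge0$ and $q\ge0$ with
\[
\E[h(W,A,X)\mid A,X,U]=\E[Y\mid A,X,U],\qquad
\E[q(W,A,X)\mid A,X,U]=\frac{p(U\mid 1-A,X)}{p(U\mid A,X)}.
\]
\end{assumption}

Under consistency, a full-data non-differential model is observed-data non-differential. In such a model, given Assumption~\ref{a:inv}, Bayes' rule shows that Assumption~\ref{a:inv2} is equivalent to $p(u\mid a,x)>0$ for all $(u,a,x)$.

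\subsection{The Bridge-Function Bounds}

Let $\rho_{a,w}(x)=p(w\mid 1-a,x)/p(w\mid a,x)$. Suppressing $x$, set
\[
L_a=\max\Big\{\inf\mathcal Y,\ \min_w\rho_{a,w}m_a,\ \min_w m_{a,w}\Big\},\qquad
U_a=\min\Big\{\sup\mathcal Y,\ \max_w\rho_{a,w}m_a,\ \max_w m_{a,w}\Big\}.
\]
Theorem 1 of \citet{liu2026} states that, in an observed-data non-differential model satisfying Assumptions~\ref{a:unc}--\ref{a:bridge}, $\tau(x)$ belongs to
\[
I_{\rm br}(x)=\big\{p(A=1\mid x)(m_1-\theta_0)+p(A=0\mid x)(\theta_1-m_0):\ \theta_a\in[L_a,U_a]\big\}.
\]

Assumption~\ref{a:bridge} implicitly limits the amount of measurement error. For $\delta\in(0,1]$, let $W_\delta$ equal $W$ with probability $\delta$ and be uniform on $\{1,\dots,k\}$ otherwise, using independent randomization. Let $P^\delta$ be the observed law with $W_\delta$ in place of $W$.

\begin{proposition}\label{prop:collapse}
Consider an observed-data non-differential model that satisfies Assumptions~\ref{a:unc}--\ref{a:inv2} and has $\tau(x)\neq\tau_{\rm crude}(x)$. With $W_\delta$ as the measurement, these assumptions hold for every $\delta\in(0,1]$. For all sufficiently small $\delta$, however, $\tau(x)\notin I_{\rm br}(x)$ and Assumption~\ref{a:bridge} fails.
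\end{proposition}

\section{Sharp Bounds under Unrestricted Measurement Mechanisms}\label{sec:bounds}

\subsection{The Identified Set}

For a measurable set $E$ of values of $Z$, define
\[
v(x,E)=\big(P_x(W=w,Z\in E)\big)_{w=1}^k,\qquad \pi(x,E)=p(U\in\cdot\,,Z\in E\mid X=x).
\]
The first is an observed vector and the second is a latent measure. In a non-differential model, $v(x,E)=M\pi(x,E)$, where $(M\pi)_w=\int M(w\mid u)\,\pi(du)$. Let $V\subseteq\R^k$ be the span of all the vectors $v(x,E)$, and let $d=\dim V$. We replace Assumptions~\ref{a:inv}--\ref{a:bridge} by one weaker condition.

\begin{assumption}[Restricted invertibility]\label{a:res}
The map $\pi\mapsto M\pi$ is one-to-one on the linear span of the measures $\pi(x,E)$.
\end{assumption}

Assumption~\ref{a:inv} implies Assumption~\ref{a:res}, with $d\le k_u$. The latter asks $W$ to detect only the changes in the distribution of $U$ that are associated with $(X,A,Y)$. It allows $U$ to have more levels than $W$, or to be continuous. Without a condition of this kind, $U$ could consist of $W$ and an arbitrary further confounder.

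For a weight vector $c\in\R^k$, let $P_x^c$ be the signed measure $P^c_x(E)=c^\top v(x,E)$, and set
\[
\alpha_a(c;x)=\sum_w c_w\,p(a,w\mid x),\qquad s_a(c;x)=\sum_w c_w\,p(a,w\mid x)\,m_{a,w}(x),\qquad \alpha=\alpha_0+\alpha_1 .
\]
Thus $\alpha_a$ is the mass that $P^c_x$ gives to $\{A=a\}$, and $s_a$ is the integral of $Y$ over that event. We omit the argument $x$ when it is clear. The weights that produce no negative probability form the convex cones
\[
\C=\{c: P^c_{x}(E)\ge0\text{ for all }x,E\},\qquad
\C^+=\{c\in\C:\alpha_a(c;x)>0\text{ for all }a,x\}.
\]
Both contain the coordinate vectors $e_w$ and the all-ones vector $\one$. They may also contain vectors with negative entries. On $\C^+$ define the weighted contrast
\begin{equation}\label{eq:F}
F_x(c)=\alpha(c)\left\{\frac{s_1(c)}{\alpha_1(c)}-\frac{s_0(c)}{\alpha_0(c)}\right\}.
\end{equation}
It satisfies $F_x(tc)=tF_x(c)$ for $t>0$, $F_x(e_w)=p(w\mid x)\tau_{\rm naive}(x,w)$, and $F_x(\one)=\tau_{\rm crude}(x)$.

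\begin{definition}\label{def:env}
A \emph{split} of $c\in\C^+$ is a finite list $c_1,\dots,c_J\in\C^+$ with sum $c$. For a positively homogeneous function $G$ on $\C^+$, the \emph{value} of the split is $\sum_iG(c_i)$. The convex envelope $\underline G(c)$ and the concave envelope $\overline G(c)$ are the infimum and the supremum of the values of all splits of $c$.
\end{definition}

Our bounds, which depend only on $P$ and take values in the extended real line, are
\[
\lo(x,w)=\frac{\underline F_x(e_w)}{p(w\mid x)},\qquad
\up(x,w)=\frac{\overline F_x(e_w)}{p(w\mid x)},\qquad
\lo(x)=\sum_w\underline F_x(e_w),\qquad
\up(x)=\sum_w\overline F_x(e_w).
\]

\begin{theorem}\label{thm:main}
Fix an observed law $P$ and $x\in\mathcal X$. Let $\Mod(P)$ be the class of full-data non-differential models for $P$ that satisfy Assumptions~\ref{a:unc}--\ref{a:pos} and \ref{a:res}.
\begin{enumerate}
\item[(a)] \textbf{Validity.} Every model in $\Mod(P)$ satisfies
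\[
\lo(x)\le\tau(x)\le\up(x),\qquad \lo(x,w)\le\tau(x,w)\le\up(x,w)\quad\text{for all }w.
\]
For the bounds on $\tau(x)$, it suffices that the model be observed-data non-differential.
\item[(b)] \textbf{Joint sharpness.} For each $w$, let $t_w$ either lie strictly between $\lo(x,w)$ and $\up(x,w)$ or equal $\tau_{\rm naive}(x,w)$. Then one model in $\Mod(P)$, with finitely many latent levels, has $\tau(x,w)=t_w$ for all $w$.
\end{enumerate}
Hence, up to endpoints, the identified set of $(\tau(x,w))_{w=1}^k$ is the box $\prod_w[\lo(x,w),\up(x,w)]$, and that of $\tau(x)$ is $[\lo(x),\up(x)]$.
\end{theorem}

\begin{remark}\label{rem:compare}
The bounds on $\tau(x)$ hold under the hypotheses of \citet[Theorem 1]{liu2026} with Assumptions~\ref{a:inv2} and \ref{a:bridge} deleted. Since they cover more models, they need not lie inside $I_{\rm br}(x)$. An analyst who accepts all six assumptions can report $I_{\rm br}(x)\cap[\lo(x),\up(x)]$. We do not claim that this intersection is sharp, but it can be shorter than $I_{\rm br}(x)$ by an arbitrarily large factor, as we show next.
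\end{remark}

\subsection{Width of the Bounds}

\begin{proposition}\label{prop:width}
Fix $x\in\mathcal X$.
\begin{enumerate}
\item[(a)] Suppose that, for each $a$, the vectors $v(x,E)$ with $E\subseteq\{A=a\}$ span $V$. Then
\[
\Gamma(x)=\sup_{c\in\C^+}\max_a\frac{\alpha(c)}{\alpha_a(c)}<\infty .
\]
Every model in $\Mod(P)$ has $p(a\mid U,X=x)\ge1/\Gamma(x)$ almost surely. Moreover, $|\lo(x,w)|$ and $|\up(x,w)|$ are at most $\Gamma(x)\,\E[\,|Y|\mid X=x,W=w]$.
\item[(b)] Suppose that $\mathcal Y\subseteq[0,1]$ and $\epsilon<1/k$, and that for each $w$ there is a pair $(x_w,E_w)$ with $P_{x_w}(W=w\mid Z\in E_w)\ge1-\epsilon$. Write $r_w=p(A=1\mid w,x)$. Then $\lo(x,w)$ and $\up(x,w)$ differ from $\tau_{\rm naive}(x,w)$ by at most
\[
\frac{\epsilon}{1-k\epsilon}\cdot\frac{\sum_{w'}p(w'\mid x)\,|r_{w'}-r_w|}{p(w\mid x)\,r_w(1-r_w)} .
\]
\end{enumerate}
\end{proposition}

Both hypotheses concern only the observed law. Part (a) says that the data limit the strength of unobserved confounding, a quantity that a sensitivity analysis would take as an input. Its hypothesis holds under Assumptions~\ref{a:unc}--\ref{a:inv2} if, in each arm, the $k_u$ laws of $Y$ given $(U=u,A=a,X=x)$ are linearly independent, because the vectors $\pi(x,E)$ with $E\subseteq\{A=a\}$ then span $\R^{k_u}$. Gaussian laws with distinct means are an example. The bounds are then finite although $Y$ is unbounded and the analyst makes no parametric assumption.

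Part (b) shows the benefit of using all covariate strata. The interval $I_{\rm br}(x)$ depends on $P_x$ alone. Hold $P_x$ fixed, with $I_{\rm br}(x)$ of positive length, and let $\epsilon\to0$ by changing $k$ other strata. The ratio of the length of $[\lo(x),\up(x)]$ to that of $I_{\rm br}(x)$ then tends to zero. All of these laws are compatible with Assumptions~\ref{a:unc}--\ref{a:bridge}, as one sees by taking $U=W$.

\section{Sharpness under Left-Invertible Measurement Mechanisms}\label{sec:inv}

We now ask whether the stronger Assumptions~\ref{a:inv} and \ref{a:inv2} permit narrower bounds. Let $\Mod_j(P)\subseteq\Mod(P)$ be the class of full-data non-differential models for $P$ that satisfy Assumptions~\ref{a:unc}--\ref{a:inv2} with $k_u=j$. We call a pair of bounds \emph{sharp in} a class if they equal the infimum and supremum of the estimand over that class.

\begin{theorem}\label{thm:inv}
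Fix $x$ and $w$. In (a) and (b), suppose that some model in $\Mod_{k_0}(P)$ has a mechanism with no zero entry.
\begin{enumerate}
\item[(a)] The bounds $\lo(x,w),\up(x,w)$ are sharp in $\Mod_j(P)$ whenever $k_0+d\le j\le k$. In particular, if $k\ge2k_0$, they are sharp under Assumptions~\ref{a:unc}--\ref{a:inv2} with $k_u$ unspecified.
\item[(b)] Let $P'$ be the observed law when $W$ is replaced by $(W,\xi)$, where $\xi$ is independent and uniform on $\ell\ge d+1$ points. Then $\lo(x),\up(x)$, computed from $P$, are sharp for $\tau(x)$ in $\Mod_{k\ell}(P')$.
\item[(c)] Let $P$ be arbitrary and $d\le j\le k$. As $\delta\downarrow0$, the bounds $\up(x)$ and $\up(x,w)$ computed from $P^\delta$ converge to $\overline F_x(\one)$ computed from $P$. So do the suprema of $\tau(x)$ and $\tau(x,w)$ over $\Mod_j(P^\delta)$. The lower bounds and the infima likewise converge to $\underline F_x(\one)$.
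\end{enumerate}
\end{theorem}

Part (b) is an optimality property. Consider any method that bounds $\tau(x)$ validly under Assumptions~\ref{a:unc}--\ref{a:inv2} and is unaffected by randomly subdividing the levels of $W$. At every $P$ covered by (b), its interval contains ours. Part (c) shows that our bounds become sharp in the noisy regime of Proposition~\ref{prop:collapse}, even when $k_u$ is known and even when $M$ is square.

For a binary measurement there is a closed form. Code $W\in\{0,1\}$ and fix $x$. Put $b_a=p(W=1\mid a,x)$ and $\kappa_a=\operatorname{Cov}(Y,W\mid A=a,X=x)$. Let $\beta_-$ and $\beta_+$ be the infimum and supremum of $P_{x'}(W=1\mid Z\in E)$ over all $(x',E)$ with $P_{x'}(Z\in E)>0$. Define
\[
T(l,r)=\tau_{\rm crude}(x)-(b_1-b_0)\sum_{a=0}^1\frac{p(A=1-a\mid x)\,\kappa_a}{(r-b_a)(b_a-l)} .
\]

\begin{proposition}\label{prop:binary}
If $k=2$ and $\kappa_0\kappa_1>0$, then $\lo(x)$ and $\up(x)$ are the smaller and the larger of $T(0,1)$ and $T(\beta_-,\beta_+)$. These bounds are sharp in $\Mod_2(P)$.
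\end{proposition}

\section{Computation of the Bounds}\label{sec:comp}

The envelopes are defined on a $k$-dimensional cone, but $F_x$ is nonlinear only through the two ratios $s_a/\alpha_a$. It is therefore enough to discretize these ratios. Let $\mathcal Y\subseteq[0,1]$, and fix $(x,w)$ and an integer $N\ge1$. For $i=(i_0,i_1)\in\{1,\dots,N\}^2$, let
\[
\C_i=\{c\in\C:\ (i_a-1)\alpha_a(c)\le Ns_a(c)\le i_a\alpha_a(c)\text{ for }a=0,1\}.
\]
Call $i$ \emph{active} if some $c\in\C_i$ has $e_w-c\in\C$ and $\alpha_0(c)\alpha_1(c)>0$. With sums taken over active indices, define
\begin{equation}\label{eq:lp}
\up_N=\frac1{p(w\mid x)}\sup\Big\{\sum_i\frac{i_1-i_0+1}{N}\,\alpha(c_i):\ c_i\in\C_i,\ \sum_ic_i=e_w\Big\}.
\end{equation}
Define $\lo_N$ in the same way, with an infimum and with coefficients $(i_1-i_0-1)/N$.

\begin{theorem}\label{thm:lp}
We have
\[
\up(x,w)\le\up_N\le\up(x,w)+2/N,\qquad \lo(x,w)-2/N\le\lo_N\le\lo(x,w).
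\]
If $\mathcal X$ and $\mathcal Y$ are finite and $P$ is a rational table, then $\lo_N$ and $\up_N$ can be computed by linear programming in time polynomial in $N$ and the size of the table.
\end{theorem}

The approximation errs outward, so it is valid for every $N$. For continuous $X$ or $Y$, keeping only finitely many of the inequalities that define $\C$ enlarges the feasible set and again gives valid bounds.

In contrast, unless $\mathrm P=\mathrm{NP}$, no efficient method can be sharp in every class $\Mod_j(P)$.

\begin{theorem}\label{thm:hard}
Let $X$ be constant. The input is a rational table $P$ with finite $\mathcal Y\subset[0,1]$, a level $w$, and an integer $j$ with $\Mod_j(P)\ne\emptyset$. It is NP-hard, under polynomial-time Turing reductions, to distinguish the following two cases:
\begin{enumerate}
\item[(i)] $\tau(x,w)=1/2$ in every model in $\Mod_j(P)$;
\item[(ii)] $\tau(x,w)=0$ in some model in $\Mod_j(P)$.
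\end{enumerate}
\end{theorem}

\section{Treatment Policy Design}\label{sec:policy}

Suppose that larger outcomes are better. A regime is a measurable map $g:\mathcal X\times\{1,\dots,k\}\to\{0,1\}$. Let $g^*$ treat exactly when $\lo(x,w)>0$. This regime uses the measurement, but it needs neither an error model nor a prior.

By Theorem~\ref{thm:main}, the worst-case gain of a regime $g$ over treating nobody, within the stratum $X=x$, is $\sum_{w:g(x,w)=1}p(w\mid x)\lo(x,w)$. The regime $g^*$ maximizes this quantity, and its guarantee is
\[
\sum_wp(w\mid x)\max\{\lo(x,w),0\}\ \ge\ \max\{\lo(x),0\}.
\]
The right-hand side is the best guarantee available to a regime that uses only $X$.

For the population value of a regime, averaging the pointwise bounds may be conservative, because one mechanism must serve all strata. The sharp bounds are obtained by averaging first and taking envelopes afterwards.

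\begin{proposition}\label{prop:policy}
Let $\mathcal Y\subseteq[0,1]$. For regimes $g$ and $g_0$, define $G_w(c)=\E[\{g(X,w)-g_0(X,w)\}F_X(c)]$. Then the bounds
\[
\sum_w\underline G_w(e_w)\ \le\ \E[Y^{(g)}]-\E[Y^{(g_0)}]\ \le\ \sum_w\overline G_w(e_w)
\]
are valid and sharp in $\Mod(P)$. The choice $g\equiv1$, $g_0\equiv0$ gives sharp bounds on the average treatment effect.
\end{proposition}

\section{Numerical Example}\label{sec:example}

We use the first model in the proof of Proposition 2 of \citet{liu2026}, which they introduced to show non-identification. There are no covariates, and $U$ is a fair binary variable. Given $U$, the binary variables $W,A,Y^{(1)},Y^{(0)}$ are independent. Their means are $(0.8,0.8,0.6,0.7)$ when $U=1$ and $(0.2,0.2,0.2,0.3)$ when $U=0$. Assumptions~\ref{a:unc}--\ref{a:inv2} hold, and treatment is harmful, with $\tau=-0.1$. Assumption~\ref{a:bridge} fails, since the unique treatment bridge function takes the value $-1$.

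The observed law has $p(A=1)=0.5$, $m_0=0.38$, $m_1=0.52$, $b_0=0.32$, $b_1=0.68$, $\kappa_0=\kappa_1=0.0384$, $\beta_-=8/31$ and $\beta_+=49/65$. Also $[L_0,U_0]=[11/34,1/2]$ and $[L_1,U_1]=[2/5,49/85]$. The definition of $I_{\rm br}$ and Proposition~\ref{prop:binary} give the following intervals, rounded to three decimals.

\begin{center}
\begin{tabular}{llc}
\toprule
Method & Assumptions & Interval for $\tau$\\
\midrule
Bridge-function bounds & \ref{a:unc}--\ref{a:bridge} & $[0.020,\ 0.196]$\\
Theorem~\ref{thm:main} & \ref{a:unc}--\ref{a:pos}, \ref{a:res} & $[-0.339,\ 0.076]$\\
Intersection & \ref{a:unc}--\ref{a:bridge} & $[0.020,\ 0.076]$\\
\bottomrule
\end{tabular}
\end{center}

An analyst relying on Assumption~\ref{a:bridge} would conclude that this harmful treatment is beneficial. The data cannot reveal the mistake, because the model with $U=W$ fits the same law and satisfies all six assumptions. The new interval contains the true effect and is sharp even if $U$ is known to be binary. For an analyst who does accept Assumption~\ref{a:bridge}, it removes $68\%$ of the earlier interval.

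\section{Conclusion}\label{sec:conc}

A single error-prone measurement can bound causal effects without bridge functions, an error model, or a sensitivity parameter. Under restricted invertibility, we determined the identified sets of the $X$-CATE, the vector of $(X,W)$-CATEs, and policy contrasts, up to endpoints. Under full left-invertibility the bounds remain valid, and they are sharp in the cases described in Section~\ref{sec:inv}, though not in all cases. The results concern the population law, and they rely on the mechanism being the same in all covariate strata. Inference for the bounds when the cone $\C$ is estimated remains to be studied.

\begin{thebibliography}{99}

\bibitem[Aumann and Maschler(1995)]{aumann1995}
Aumann, R.~J. and Maschler, M. (1995). \emph{Repeated Games with Incomplete Information}. MIT Press.

\bibitem[Bollinger(1996)]{bollinger1996}
Bollinger, C.~R. (1996). Bounding mean regressions when a binary regressor is mismeasured. \emph{Journal of Econometrics}, 73:387--399.

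\bibitem[Duarte et~al.(2024)]{duarte2024}
Duarte, G., Finkelstein, N., Knox, D., Mummolo, J., and Shpitser, I. (2024). An automated approach to causal inference in discrete settings. \emph{Journal of the American Statistical Association}, 119:1778--1793.

\bibitem[Ghassami et~al.(2023)]{ghassami2023}
Ghassami, A., Zhang, Y., Shpitser, I., and Tchetgen~Tchetgen, E. (2023). Partial identification of causal effects using proxy variables. arXiv:2304.04374, version of August 2026.

\bibitem[Henry et~al.(2014)]{henry2014}
Henry, M., Kitamura, Y., and Salani\'e, B. (2014). Partial identification of finite mixtures in econometric models. \emph{Quantitative Economics}, 5:123--144.

\bibitem[Jun and Zincenko(2026)]{jun2026}
Jun, S.~J. and Zincenko, F. (2026). Sensitivity analysis for the average treatment effect under discrete unobserved confounders. arXiv:2606.22255.

\bibitem[Kamenica and Gentzkow(2011)]{kamenica2011}
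Kamenica, E. and Gentzkow, M. (2011). Bayesian persuasion. \emph{American Economic Review}, 101:2590--2615.

\bibitem[Kuroki and Pearl(2014)]{kuroki2014}
Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. \emph{Biometrika}, 101:423--437.

\bibitem[Liu and Ghassami(2026)]{liu2026}
Liu, C. and Ghassami, A. (2026). Treatment policy design in the presence of measurement error. arXiv:2611.28372.

\bibitem[Miao et~al.(2018)]{miao2018}
Miao, W., Geng, Z., and Tchetgen~Tchetgen, E.~J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105:987--993.

\bibitem[Ogburn and VanderWeele(2012)]{ogburn2012}
Ogburn, E.~L. and VanderWeele, T.~J. (2012). On the nondifferential misclassification of a binary confounder. \emph{Epidemiology}, 23:433--439.

\bibitem[Pe\~na(2020)]{pena2020}
Pe\~na, J.~M. (2020). On the monotonicity of a nondifferentially mismeasured binary confounder. \emph{Journal of Causal Inference}, 8:150--163.

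\bibitem[Vavasis(2009)]{vavasis2009}
Vavasis, S.~A. (2009). On the complexity of nonnegative matrix factorization. \emph{SIAM Journal on Optimization}, 20:1364--1377.

\bibitem[Zhang(2022)]{zhang2022}
Zhang, Z. (2022). Partial identification with proxy of latent confoundings via sum-of-ratios fractional programming. arXiv:2210.09885.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

Write $c\equiv c'$ if $c-c'\in V^\perp$, that is, if $P^c_x=P^{c'}_x$ for every $x$. The cones and the functions $\alpha_a,s_a,F_x$ are unchanged under this relation. In the definition of a split it is therefore enough that $\sum_ic_i\equiv c$, since the difference can be added to $c_1$.

Let $\mathcal D_x$ be the set of $c\in\C$ for which either $\alpha_0(c;x)\alpha_1(c;x)>0$ or $\alpha(c;x)=0$. Define $F_x(c)$ by \eqref{eq:F} in the first case. In the second case $P^c_x=0$, and we put $F_x(c)=0$. We begin with three lemmas.

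\begin{lemma}\label{lem:split}
\begin{enumerate}
\item[(a)] If $c_1,\dots,c_J\in\mathcal D_x$ and $\sum_ic_i\equiv e_w$, then $\underline F_x(e_w)\le\sum_iF_x(c_i)\le\overline F_x(e_w)$.
\item[(b)] The envelopes are unchanged if the terms of a split are required to be linearly independent modulo $V^\perp$. Such a split has at most $d$ terms.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\epsilon\in(0,1)$, the vectors $c_i^\epsilon=(1-\epsilon)c_i+\epsilon e_w/J$ form a split of $e_w$. If $\alpha(c_i)>0$, then $F_x(c_i^\epsilon)\to F_x(c_i)$ by continuity as $\epsilon\downarrow0$. Otherwise $F_x(c_i^\epsilon)=\epsilon F_x(e_w)/J\to0=F_x(c_i)$.

(b) Given a split of $c$, consider the polyhedron $\{t\in\R^J:t\ge0,\ \sum_it_ic_i\equiv c\}$. It contains $(1,\dots,1)$, and it is bounded because each $\alpha(c_i)>0$. The linear function $\sum_it_iF_x(c_i)$ attains its maximum and minimum at vertices. At a vertex, the vectors $t_ic_i$ with $t_i>0$ are linearly independent modulo $V^\perp$, and they form a split with value $\sum_it_iF_x(c_i)$.
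\end{proof}

The next lemma turns a model into weight vectors.

\begin{lemma}\label{lem:rep}
Consider an observed-data non-differential model for $P$ that satisfies Assumptions~\ref{a:unc}--\ref{a:pos} and \ref{a:res}. There are a finite measure $\lambda$ on $\mathcal U$ and a bounded measurable map $c:\mathcal U\to\C$, neither depending on $x$, with the following properties.
\begin{enumerate}
\item[(a)] The law of $(U,Z)$ given $X=x$ is $\lambda(du)P_x^{c(u)}(dz)$.
\item[(b)] $\int M(w\mid u)\,c(u)\,\lambda(du)\equiv e_w$ for every $w$.
\item[(c)] For each $x$ and $\lambda$-almost every $u$, we have $c(u)\in\mathcal D_x$ and
\[
F_x(c(u))=\alpha(c(u);x)\,\E[Y^{(1)}-Y^{(0)}\mid U=u,X=x].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose pairs $(x_i,E_i)$, $i=1,\dots,d$, such that the vectors $v_i=v(x_i,E_i)$ form a basis of $V$. Put $\pi_i=\pi(x_i,E_i)$ and $\lambda=\sum_i\pi_i$, and choose densities $f_i=d\pi_i/d\lambda$ with values in $[0,1]$. Let $c(u)$ be the unique vector in $V$ with $c(u)^\top v_i=f_i(u)$ for all $i$. This map is bounded and measurable.

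If $v(x,E)=\sum_it_iv_i$, then Assumption~\ref{a:res} gives $\pi(x,E)=\sum_it_i\pi_i$. Hence $\pi(x,E)$ has density $c(u)^\top v(x,E)$ with respect to $\lambda$, and this density is non-negative almost everywhere. The set of all vectors $v(x,E)$ has a countable dense subset, so $c(u)\in\C$ outside a single null set. Redefine $c(u)=0$ on that set. The two measures in (a) agree on rectangles, which proves (a).

By non-differentiality, $\int M(w\mid u)\,c(u)^\top v(x,E)\,\lambda(du)=e_w^\top v(x,E)$ for all $(x,E)$. This is (b).

By (a), the density of $U$ given $X=x$ is $\alpha(c(u))$. Where it is positive, $p(a\mid u,x)=\alpha_a(c(u))/\alpha(c(u))$. Assumption~\ref{a:pos} therefore gives $c(u)\in\mathcal D_x$ almost everywhere. Where the density is positive, Assumptions~\ref{a:unc} and \ref{a:con} give
\[
\E[Y^{(a)}\mid u,x]=\E[Y\mid A=a,u,x]=s_a(c(u))/\alpha_a(c(u))
\]
almost everywhere. Where it is zero, both sides of the identity in (c) vanish.
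\end{proof}

Conversely, weight vectors can be turned into a model.

\begin{lemma}\label{lem:build}
Let $c_1,\dots,c_J\in\C^+$. Let $M$ be a non-negative $k\times J$ matrix with no zero column such that $\sum_uM_{wu}c_u\equiv e_w$ for all $w$.
\begin{enumerate}
\item[(a)] Some model in $\Mod(P)$ with $J$ latent levels satisfies
\begin{equation}\label{eq:build}
p(w\mid x)\,\tau(x,w)=\sum_uM_{wu}F_x(c_u)\qquad\text{for all }x,w.
\end{equation}
If $M$ has full column rank, this model belongs to $\Mod_J(P)$.
\item[(b)] If all entries of $M$ are positive and $J\le j\le k$, there is a sequence of models in $\Mod_j(P)$ along which every $\tau(x,w)$ converges to the value in \eqref{eq:build}.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide each column of $M$ by its sum and multiply $c_u$ by that sum. By homogeneity this does not alter \eqref{eq:build}, so we may assume that the columns sum to one. Then $\sum_uc_u\equiv\one$.

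(a) Given $X=x$, let $U=u$ with probability $\alpha(c_u;x)$. These probabilities are positive and sum to one. Given $(u,x)$, draw the following independently: $A$ with probabilities $\alpha_a(c_u)/\alpha(c_u)$; each $Y^{(a)}$ from the normalized restriction of $P^{c_u}_x$ to $\{A=a\}$; and $W$ from column $u$ of $M$. Put $Y=Y^{(A)}$.

This model is full-data non-differential and satisfies Assumptions~\ref{a:unc}--\ref{a:pos}. Let $R$ be the matrix with rows $c_u^\top$. By construction $\pi(x,E)=Rv(x,E)$, and the hypothesis says that
\begin{equation}\label{eq:MR}
MRv=v\qquad\text{for all }v\in V.
\end{equation}
Thus the model induces $P$. Also $M$ is one-to-one on $RV$, which is Assumption~\ref{a:res}. Conditioning on $U$ gives \eqref{eq:build}. Finally $p(u\mid a,x)>0$ for all $(u,a,x)$, so Assumptions~\ref{a:inv} and \ref{a:inv2} hold when $M$ has full column rank.

(b) Replacing a vector $c_u$ by two copies of $c_u/2$, each with the same column of $M$, preserves the hypotheses and \eqref{eq:build}. We may thus assume $J=j$. By \eqref{eq:MR}, $RV\cap\ker M=\{0\}$, so $\ker M$ has a complement $S\subseteq\R^j$ that contains $RV$. The range of $M$ is not contained in the hyperplane $\one^\perp$, so it has a complement $S'\subseteq\one^\perp$ in $\R^k$. Moreover,
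\[
\dim S'=k-\operatorname{rank}M\ge j-\operatorname{rank}M=\dim\ker M .
\]
Let $D$ be a linear map that vanishes on $S$ and sends $\ker M$ injectively into $S'$. For small $\epsilon>0$, the matrix $M+\epsilon D$ has positive entries, unit column sums and full column rank, and it satisfies \eqref{eq:MR}. Apply (a) to this matrix and let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:collapse}]
The mechanism of $W_\delta$ is $K_\delta M$, where $K_\delta=\delta I+(1-\delta)\one\one^\top/k$ is invertible. The law of the other variables is unchanged, so Assumptions~\ref{a:unc}--\ref{a:inv2} persist. As $\delta\downarrow0$, we have $\E[Y\mid a,x,W_\delta=w]\to m_a(x)$ for all $a,w$. The set $[L_a,U_a]$ lies between the smallest and largest of these means. Hence $I_{\rm br}(x)$ is eventually contained in any given neighborhood of $\tau_{\rm crude}(x)$, and so excludes $\tau(x)$. By Theorem 1 of \citet{liu2026}, Assumption~\ref{a:bridge} must then fail.
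\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Take $\lambda$ and $c(\cdot)$ from Lemma~\ref{lem:rep}. Put $\lambda_w(du)=M(w\mid u)\lambda(du)$, which is a finite non-zero measure, and $\psi_w=\int F_x(c(u))\,\lambda_w(du)$. By Lemma~\ref{lem:rep}(c), the integral converges absolutely and
\[
\psi_w=\E\big[M(w\mid U)(Y^{(1)}-Y^{(0)})\mid X=x\big].
\]
Thus $\sum_w\psi_w=\tau(x)$. If the model is full-data non-differential, then also $\psi_w=p(w\mid x)\tau(x,w)$. It remains to show that $\underline F_x(e_w)\le\psi_w\le\overline F_x(e_w)$.

We use the standard fact that the mean of an integrable random vector in a finite-dimensional space belongs to any convex set, closed or not, that contains the vector almost surely. (Otherwise the set lies on one side of a hyperplane through the mean. The vector then lies in that hyperplane almost surely, and one concludes by induction on the dimension.) Apply this to $(c(u),F_x(c(u)))$ under the normalized measure $\lambda_w$, and to the convex hull of $\{(c,F_x(c)):c\in\mathcal D_x\}$. After absorbing the weights by homogeneity, we obtain $c_1,\dots,c_J\in\mathcal D_x$ with
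\[
\sum_ic_i=\int c(u)\,\lambda_w(du)\equiv e_w,\qquad \sum_iF_x(c_i)=\psi_w .
\]
Lemma~\ref{lem:split}(a) completes the argument.

(b) If $(c_i)$ and $(c'_i)$ are splits of $e_w$ and $t\in(0,1)$, then the vectors $tc_i$ and $(1-t)c_i'$ together form a split. The values of the splits of $e_w$ therefore form an interval, which contains $F_x(e_w)$. Hence for each $w$ there is a split $(c_{wi})_i$ of $e_w$ with value $p(w\mid x)t_w$. Apply Lemma~\ref{lem:build}(a) to all the vectors $c_{wi}$, taking the column of $M$ indexed by $(w,i)$ to be $e_w$. The resulting model has $\tau(x,w)=t_w$ for every $w$. The claim about $\tau(x)$ follows from $\tau(x)=\sum_wp(w\mid x)\tau(x,w)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
(a) Let $c\in\C\cap V$ have $\alpha_a(c)=0$. The non-negative measure $P_x^c$ then vanishes on $\{A=a\}$. By the spanning hypothesis $c\in V^\perp$, so $c=0$. Thus $\alpha/\alpha_a$ is continuous on the compact set $\{c\in\C\cap V:\|c\|=1\}$, and $\Gamma(x)<\infty$.

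Since $\C^+$ is dense in $\C$, the inequality $\alpha\le\Gamma(x)\alpha_a$ holds on $\C$. The bound on $p(a\mid U,x)$ now follows from Lemma~\ref{lem:rep}(a). For $c\in\C^+$ we have $|F_x(c)|\le\Gamma(x)\int|y|\,dP^c_x$. The right-hand side is linear in $c$, so summing over a split of $e_w$ gives the last claim.

(b) Let $(c_i)$ be a split of $e_w$, and write $c_i(w')$ for the coordinates. Put $t_i=\max_{w'}c_i(w')>0$, $t=\sum_it_i$ and $\eta=\epsilon/(1-\epsilon)$. The inequality $c_i^\top v(x_{w'},E_{w'})\ge0$ implies $c_i(w')\ge-\eta t_i$. Each $c_i$ has at most $k-1$ negative coordinates, and the coordinates of all the $c_i$ add up to one. Therefore
\[
t\le\sum_{i,w'}c_i(w')^+=1+\sum_{i,w'}c_i(w')^-\le1+(k-1)\eta t,
\]
which gives $\eta t\le\gamma:=\epsilon/(1-k\epsilon)$. For $w'\ne w$ we have $\sum_ic_i(w')=0$, so
\[
\sum_ic_i(w')^+=\sum_ic_i(w')^-\le\gamma .
\]

Fix $a$, and put $\nu_i=s_a(c_i)/\alpha_a(c_i)\in[0,1]$ and $z_a=\sum_i\nu_ic_i$. The last display gives $|z_a(w')|\le\gamma$ for $w'\ne w$. Also $\alpha_a(z_a)=s_a(e_w)=p(a,w\mid x)m_{a,w}(x)$. Hence
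\[
\alpha(z_a)-p(w\mid x)m_{a,w}(x)=\alpha(z_a)-\frac{\alpha_a(z_a)}{p(a\mid w,x)}
=\sum_{w'\neq w}z_a(w')\,p(w'\mid x)\Big\{1-\frac{p(a\mid w',x)}{p(a\mid w,x)}\Big\}.
\]
The absolute value is at most $\gamma\sum_{w'}p(w'\mid x)|r_{w'}-r_w|/p(a\mid w,x)$. The value of the split is $\alpha(z_1)-\alpha(z_0)$. Adding the estimates for $a=0,1$ and dividing by $p(w\mid x)$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
We first give a construction used in both (a) and (b). Let $M^0$ be the positive mechanism of the given model, and let $c^0_1,\dots,c^0_{k_0}$ be the rows of a left inverse of $M^0$. In that model, $P_x^{c^0_u}(E)=p(U=u,Z\in E\mid x)$. Hence $c_u^0\in\C^+$ by Assumption~\ref{a:inv2}, and $\sum_uM^0_{w'u}c^0_u\equiv e_{w'}$ for all $w'$.

Let $S$ be a set of levels. For each $w\in S$ take a split $(c_{wi})_i$ of $e_w$ with at most $d$ terms. With $\sigma_u=\sum_{w\in S}M^0_{wu}\le1$, we have $\sum_{w\in S}\sum_ic_{wi}\equiv\sum_u\sigma_uc^0_u$. Let $0<\eta<\min_{w',u}M^0_{w'u}$. Put $\zeta_{w'}=\eta$ for $w'\in S$ and $\zeta_{w'}=1$ otherwise. For every level $w'$,
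\begin{equation}\label{eq:mix}
e_{w'}\equiv\sum_{w\in S}\sum_i\big\{(1-\eta)1_{\{w=w'\}}+\eta^2\big\}c_{wi}+\sum_u\big\{\zeta_{w'}M^0_{w'u}-\eta^2\sigma_u\big\}c^0_u .
\end{equation}
This is a representation as in Lemma~\ref{lem:build}, with positive coefficients and at most $k_0+d|S|$ vectors. For $w\in S$, the right-hand side of \eqref{eq:build} tends to $\sum_iF_x(c_{wi})$ as $\eta\downarrow0$. By Lemma~\ref{lem:split}(b), the splits can be chosen so that these values approach either envelope.

(a) Take $S=\{w\}$ and apply Lemma~\ref{lem:build}(b). This shows that both bounds are approached within $\Mod_j(P)$, and Theorem~\ref{thm:main}(a) shows that they are valid there. The last sentence of (a) follows from $d\le k_0$.

(b) Take $S=\{1,\dots,k\}$, so that there are at most $k_0+dk\le k\ell$ vectors. Extend each vector $c$ to the subdivided levels by $c(w,\xi)=c(w)$. The extension defines the same measures under $P'$ as $c$ does under $P$, while the coordinate vector of $(w,\xi)$ defines the measures $P_x^{e_w}/\ell$. Dividing the coefficients in \eqref{eq:mix} by $\ell$ thus gives a positive representation for $P'$. By Lemma~\ref{lem:build}(b), $\tau(x)$ approaches $\lo(x)$ and $\up(x)$ within $\Mod_{k\ell}(P')$.

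Conversely, discard $\xi$ from a model in $\Mod_{k\ell}(P')$. A linear combination of the vectors $v(x,E)$ vanishes under $P$ exactly when it vanishes under $P'$, so Assumption~\ref{a:res} holds for $W$. The resulting model is in $\Mod(P)$, and Theorem~\ref{thm:main}(a) applies.

(c) We treat the upper bounds; the lower bounds follow by replacing $Y$ by $-Y$. Under $P^\delta$ the observed vectors are $K_\delta v(x,E)$, with $K_\delta$ the symmetric invertible matrix in the proof of Proposition~\ref{prop:collapse}. A weight vector $c$ for $P^\delta$ therefore defines the same measures as $K_\delta c$ does for $P$. We work in the coordinates of $P$, in which level $w$ of $W_\delta$ is represented by
\[
e_w^\delta=\delta e_w+(1-\delta)\one/k,\qquad\text{with }\alpha(e_w^\delta)\to1/k .
\]
Since $e^\delta_w+\delta(\one-e_w)=\{\delta+(1-\delta)/k\}\one$, appending one term to a split gives
\[
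\overline F_x(e_w^\delta)+\delta F_x(\one-e_w)\le\{\delta+(1-\delta)/k\}\,\overline F_x(\one).
\]
Thus the limit superior of each $\up(x,w)$, and of their average $\up(x)$, is at most $\overline F_x(\one)$.

Now let $t<\overline F_x(\one)$. By Lemma~\ref{lem:split}(b), some split $c_1,\dots,c_J$ of $\one$ has value above $t$ and is linearly independent modulo $V^\perp$. Complete it to a basis of $\R^k/V^\perp$ with coordinate vectors $e_{w'}$, $w'\in S$. For small $\epsilon>0$, the vectors
\[
\epsilon e_{w'}\quad(w'\in S),\qquad (1-\epsilon)c_i+\frac\epsilon J\sum_{w'\notin S}e_{w'}\quad(i\le J)
\]
form a split of $\one$ that is a basis and has value above $t$. Rename them $c_1,\dots,c_d$, and expand $e^\delta_w\equiv\sum_uM^\delta_{wu}c_u$. Since $e_w^\delta\to\one/k$, every $M^\delta_{wu}$ tends to $1/k$, and so is positive for small $\delta$.

Apply Lemma~\ref{lem:build}(b) to $P^\delta$. The values $\sum_uM^\delta_{wu}F_x(c_u)/\alpha(e^\delta_w)$ of $\tau(x,w)$ are approached within $\Mod_j(P^\delta)$, simultaneously for all $w$. As $\delta\downarrow0$ they tend to $\sum_uF_x(c_u)>t$. Hence the limit inferior of each supremum is at least $\overline F_x(\one)$. By Theorem~\ref{thm:main}(a), each supremum is at most the corresponding bound, and all four limits follow.
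\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
Identify a weight vector $c$ with the affine function on $[0,1]$ that takes the value $c_w$ at $w\in\{0,1\}$, and let $\dot c$ be its slope. Then $\C$ consists of the affine functions that are non-negative on $[\beta_-,\beta_+]$. Since $\kappa_a\ne0$, the variable $p(W=1\mid Y,a,x)$ is not almost surely constant, so $\beta_-<b_a<\beta_+$. Writing $p_a=p(A=a\mid x)$, we have
\[
\alpha_a(c)=p_ac(b_a),\qquad s_a(c)=p_a\{m_ac(b_a)+\kappa_a\dot c\},\qquad \alpha(c)=c(b_a)+p_{1-a}(b_{1-a}-b_a)\dot c .
\]
Substitution in \eqref{eq:F} gives
\[
F_x(c)=\tau_{\rm crude}(x)\alpha(c)+(\kappa_1-\kappa_0)\dot c-(b_1-b_0)\operatorname{sign}(\kappa_0)H(c),\qquad
H(c)=\sum_ap_{1-a}|\kappa_a|\frac{\dot c^{\,2}}{c(b_a)} .
\]
With $H(0)=0$, the function $H$ is convex and homogeneous on $\C$, and hence subadditive.

For $0\le l\le\beta_-$ and $\beta_+\le r\le1$, put $c^{l,r}_1(b)=(b-l)/(r-l)$ and $c_0^{l,r}(b)=(r-b)/(r-l)$. These functions sum to $\one$. The sum of $\dot c^{\,2}/c(b_a)$ over the pair is $1/\{(r-b_a)(b_a-l)\}$, so $F_x(c^{l,r}_0)+F_x(c^{l,r}_1)=T(l,r)$. The pair with $(l,r)=(0,1)$ is $(e_0,e_1)$. The pair with $(l,r)=(\beta_-,\beta_+)$ is a basis of $\R^2$ that generates the cone $\C$.

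Let $(c_{wi})_i$ be splits of $e_0$ and $e_1$. Subadditivity gives
\[
H(e_0)+H(e_1)\le\sum_{w,i}H(c_{wi})\le H(c_0^{\beta_-,\beta_+})+H(c_1^{\beta_-,\beta_+}).
\]
For the second inequality, expand each $c_{wi}$ in the two generators; the coefficients of each generator add up to one. The linear part of $F_x$ sums to $\tau_{\rm crude}(x)$ in all three cases. Hence $\sum_{w,i}F_x(c_{wi})$ lies between $T(0,1)$ and $T(\beta_-,\beta_+)$.

Conversely, $e_1=l\,c_0^{l,r}+r\,c_1^{l,r}$ and $e_0=(1-l)c_0^{l,r}+(1-r)c_1^{l,r}$, and this coefficient matrix is invertible. Both vectors lie in $\C^+$ provided that $l<\beta_-$ or $l=0$, and that $r>\beta_+$ or $r=1$. For such $(l,r)$, Lemma~\ref{lem:build}(a) gives a model in $\Mod_2(P)$ with $\tau(x)=T(l,r)$. These pairs include $(0,1)$ and approach $(\beta_-,\beta_+)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
We treat the upper bound; the lower bound is symmetric. Every $c\in\C$ has $0\le s_a(c)\le\alpha_a(c)$, and so lies in some $\C_i$. If $c\in\C_i$ and $\alpha_0(c)\alpha_1(c)>0$, then
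\begin{equation}\label{eq:cell}
\frac{i_1-i_0-1}{N}\,\alpha(c)\le F_x(c)\le\frac{i_1-i_0+1}{N}\,\alpha(c).
\end{equation}

Given a split of $e_w$, assign each term to a cone $\C_i$ that contains it. The term itself shows that $i$ is active. Adding the terms assigned to the same index gives a feasible point of \eqref{eq:lp}. The right inequality in \eqref{eq:cell} then yields $\up(x,w)\le\up_N$.

For the other direction, let $i$ be active, with witness $c$. The vector $e_w-c/2=e_w/2+(e_w-c)/2$ belongs to $\C^+$, and it witnesses that any cone $\C_{i'}$ containing it has an active index. Thus $c/2$ and $e_w-c/2$ give a feasible point whose $i$th block has $\alpha_0\alpha_1>0$. Averaging these points over the active indices gives a feasible point all of whose blocks have $\alpha_0\alpha_1>0$. By convexity, such points are dense in the feasible set. At any of them, the left inequality in \eqref{eq:cell} and Lemma~\ref{lem:split}(a) give
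\[
\sum_i\frac{i_1-i_0+1}{N}\alpha(c_i)\le\sum_iF_x(c_i)+\frac2N\alpha(e_w)\le\overline F_x(e_w)+\frac2Np(w\mid x).
\]
The objective is continuous, so $\up_N\le\up(x,w)+2/N$.

For a finite table, $\C$ is defined by the inequalities $\sum_{w'}c_{w'}\,p(w',a,y\mid x')\ge0$, one for each $(x',a,y)$. An index $i$ is active exactly when the maximum of $\min_a\alpha_a(c)$, over $c\in\C_i$ with $e_w-c\in\C$, is positive. These $N^2$ tests and the problem \eqref{eq:lp} are linear programs of polynomial size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\citet{vavasis2009} proved that the following problem is NP-hard: given a non-negative rational $m\times n$ matrix $H$ of rank $r$, decide whether $H=BR$ for non-negative matrices $B$ and $R$ with inner dimension $r$. We may delete zero rows of $H$.

Call $j$ \emph{feasible} if $H=BR$, where $B\ge0$ is $m\times j$ with full column rank and $R\ge0$ has no zero row. Then $m$ is feasible, and the problem asks whether $r$ is feasible.

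If $j<m$ is feasible, so is $j+1$. To see this, choose a coordinate vector $e_i$ outside the range of $B$. Row $i$ of $H$ is non-zero, so $B_{iu}>0$ for some $u$. Subtract $B_{iu}e_i/2$ from column $u$, append $B_{iu}e_i/2$ as a new column, and duplicate row $u$ of $R$. The product is unchanged and the rank of $B$ increases by one. The feasible integers therefore form an interval ending at $m$.

We now define a law $P$ with $m+4$ levels of $W$, by specifying the measure $P(W=w,(A,Y)\in\cdot)$ for each level up to a common normalizing constant. Write $[a,y]$ for the unit mass at $(a,y)$. Level $i\le m$ receives
\[
\sum_{l=1}^nH_{il}\big([0,y_l]+[1,y_l]\big),\qquad y_l=l/(n+1).
\]
For the other four levels, set
\[
\mu_{01}=3[0,0]+3[1,1],\quad \mu_{10}=[0,1]+[1,0],\quad \mu_{00}=3[0,0]+[1,0],\quad \mu_{11}=[0,1]+3[1,1].
\]
These levels receive $\mu_{01}$, $\mu_{10}$, $\mu_{00}$ and $\mu_{01}+\mu_{10}=\mu_{00}+\mu_{11}$, in that order. The target $w$ is the last level.

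Consider a non-differential model for $P$ satisfying Assumptions~\ref{a:unc}--\ref{a:inv2}, and let $\nu_u=p(U=u,Z\in\cdot)\neq0$. The measure of level $w'$ is $\sum_uM(w'\mid u)\nu_u$. The first $m$ levels and the last four have disjoint outcome supports. Hence each column of $M$ is supported in one of these two blocks, and each block has full column rank. The first block can be realized with exactly $j$ latent levels if and only if $j$ is feasible. In one direction, sum over $A$. In the other, normalize the columns of $B$ and let $A$ be an independent fair coin.

The second block has at most four latent levels. By left-invertibility, each of their measures is a linear combination of $\mu_{01},\mu_{10},\mu_{00}$, and so satisfies
\[
\nu(0,0)/3+\nu(0,1)=\nu(1,0)+\nu(1,1)/3 .
\]
A latent level that contributes to the level of $W$ with measure $\mu_{01}$ is supported on the same two points as $\mu_{01}$. By the display, its measure is proportional to $\mu_{01}$. The same holds for $\mu_{10}$ and $\mu_{00}$. So the second block has three or four latent levels.

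If it has three, linear independence forces the target level to decompose as $\mu_{01}+\mu_{10}$. These two latent levels have effects $1$ and $-1$ and contribute masses $6$ and $2$, so $\tau(x,w)=1/2$. With four latent levels, we may take the measures $\mu_{01},\mu_{10},2\mu_{00},\mu_{11}$ and, within the block, the linearly independent columns $e_1,e_2,(e_3+e_4)/2,e_4$. The target level then consists of two latent levels with zero effect, so $\tau(x,w)=0$. In these realizations, potential outcomes are generated as in Lemma~\ref{lem:build}.

Consequently, if $j$ is feasible, then $\Mod_{j+3}(P)$ is non-empty. Case (ii) holds for it if $j-1$ is feasible, and case (i) holds otherwise. Starting from $j=m$ and descending, at most $m-r$ queries decide whether $r$ is feasible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:policy}]
For $c\in\mathcal D_x$ we have $|F_x(c)|\le\alpha(c;x)\le\|c\|_\infty$. Hence $G_w$ is defined and homogeneous on the set $\mathcal D$ of vectors that belong to $\mathcal D_x$ for almost every $x$. Take a model in $\Mod(P)$, with $c(\cdot)$ and $\lambda_w$ as in the proof of Theorem~\ref{thm:main}. By Lemma~\ref{lem:rep} and Fubini's theorem, $c(u)\in\mathcal D$ for $\lambda$-almost every $u$, and
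\[
\E[Y^{(g)}]-\E[Y^{(g_0)}]=\sum_w\int G_w(c(u))\,\lambda_w(du).
\]
The convex hull argument in the proof of Theorem~\ref{thm:main}(a) writes the $w$th integral as $\sum_iG_w(c_i)$, with $c_i\in\mathcal D$ and $\sum_ic_i\equiv e_w$. For the splits $(c_i^\epsilon)$ in the proof of Lemma~\ref{lem:split}(a), dominated convergence gives $G_w(c_i^\epsilon)\to G_w(c_i)$. This proves validity.

Conversely, given a split $(c_{wi})_i$ of each $e_w$, the model in the proof of Theorem~\ref{thm:main}(b) satisfies \eqref{eq:build} at every $x$. Its policy contrast is therefore $\sum_{w,i}G_w(c_{wi})$. The splits can be chosen separately for each $w$, which proves sharpness.
\end{proof}

\end{document}
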